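# Unbounded Hamilton–Jacobi–Bellman equations with discontinuities: a necessary and sufficient condition for comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $\lambda u+H(x,Du)=0$ in $\mathbb R^N$ for a convex, locally coercive Hamiltonian with nonnegative running cost, discontinuous across a hyperplane or along countably many submanifolds. The data may be unbounded, and $H$, subject to semicontinuity assumptions, may take the value $+\infty$. Chasseigne, Reis and Sastre-Gomez proved comparison for stratified solutions under a superlinearity condition on the cost and two localization hypotheses. We replace these by a single condition on $H$. It is necessary and sufficient for comparison between subsolutions bounded above and supersolutions bounded below. Under an additional, sharp Osgood condition, subsolutions may have any growth. For a hyperplane and real-valued Hamiltonians, we also obtain an exact comparison criterion for each of the value functions $U^\eta$ lying between $U^-$ and $U^+$. The convergence $U^\eta\to U^+$, left open for unbounded controls, holds under our condition and can fail without it.

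## 1. Introduction

Uniqueness for the equation
$$\lambda u+H(x,Du)=0\quad\text{in }\mathbb R^N,\qquad\lambda>0,\tag{1.1}$$
can be lost at a discontinuity of $H$ or at infinity. The two effects are not independent, since mixing the dynamics along an interface may open a route to infinity that neither side has alone. This paper determines when comparison holds in the presence of both.

**The bounded case.** Let $\Omega_1=\{x_N>0\}$, $\Omega_2=\{x_N<0\}$ and $\mathcal H=\{x_N=0\}$. Given dynamics $b_i$ and costs $l_i$ on $\overline\Omega_i\times A_i$, put
$$H_i(x,p)=\sup_{\alpha\in A_i}\{-b_i(x,\alpha)\cdot p-l_i(x,\alpha)\},$$
$$H=H_i\ \text{ in }\Omega_i,\qquad H=\max(H_1,H_2)\ \text{ on }\mathcal H.\tag{1.2}$$
For bounded data, Barles, Briani and Chasseigne [4, 5] showed that (1.1) has a smallest and a largest bounded solution in the sense of Ishii. The smallest, $U^-$, is the value function when every tangential mixture of $b_1$ and $b_2$ is allowed on $\mathcal H$. For the largest, $U^+$, only *regular* mixtures are allowed, namely those with $b_1\cdot e_N\le0\le b_2\cdot e_N$. A tangential subsolution inequality singles out $U^-$ as the *stratified solution*.

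More general stratifications are treated in [7, 9, 15]. Both $U^-$ and $U^+$ are also flux-limited solutions in the sense of Imbert and Monneau [13]; see [6].

**Unbounded data.** Chasseigne, Reis and Sastre-Gomez [10] extended the two-domain theory to unbounded control sets. Besides continuity, convexity and controllability, their comparison theorem [10, Corollary 4.5] requires:

- the superlinearity condition (HC), which includes $l_i/(1+|b_i|)\to\infty$ as $|\alpha|\to\infty$;
- hypotheses (LOC1) and (LOC2), which postulate suitable perturbations of each subsolution, at infinity and on balls.

They also introduced the value functions $U^\eta$, which use the mixtures with $b_1\cdot e_N\le\eta$ and $b_2\cdot e_N\ge-\eta$. They proved that $U^\eta\to U^+$ as $\eta\to0$ for compact control sets under a growth assumption, and left the unbounded case open.

Without an interface, control problems lacking (HC) are studied in [3, 17], and in [12] with discontinuous costs. Comparison without growth conditions from above goes back to [1, 14].

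**Main results of the paper.** We work under assumptions (A1)–(A4) of Section 2: convexity, semicontinuity, local coercivity and nonnegativity of the cost. They contain no Lipschitz or growth condition. With $H^*$ the upper semicontinuous envelope of $H$, our criterion is

> **(K)** There is $\psi\in C^1(\mathbb R^N)$ such that $\psi(x)\to+\infty$ as $|x|\to\infty$ and $\sup_xH^*(x,-D\psi(x))<\infty$.

The main result is Theorem 4.3.

*Under (A1)–(A4), comparison holds between stratified subsolutions bounded above and supersolutions bounded below if and only if (K) holds. If (K) fails, there is a continuum of stratified solutions bounded below.*

For real-valued $H$, condition (K) means that infinity cannot be reached in finite time at finite cost. To allow unbounded subsolutions we use

> **(O)** $-\inf_pH(x,p)\le\Phi(-H(x,0))$ for all $x$, where $\Phi:[0,\infty)\to(0,\infty)$ is nondecreasing and $\int_0^\infty ds/\Phi(s)=\infty$.

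This bounds the cost of standing still in terms of the cheapest running cost.

*Under (A1)–(A4), (K) and (O), every stratified subsolution lies below every supersolution bounded below (Theorem 4.4). The integral condition in (O) is sharp.*

Section 5 concerns (1.2) with real-valued continuous $H_i$, still under (A1)–(A4).

*For each $\eta\in[0,\infty]$, the junction problem solved by $U^\eta$ has an exact comparison criterion (Theorem 5.3). Under (K), $U^\eta\to U^+$ as $\eta\to0$. If both $H_i$ also satisfy (O), then $\eta\mapsto U^\eta$ is a continuous path from $U^+$ to $U^-$ (Theorem 5.5).*

Section 6 shows that this convergence can fail under (HC), and that gluing two well-posed equations can destroy comparison. For the superlinear example of [10], it removes the restrictions on $\lambda$ and on the growth of the source term.

Several ideas come from elsewhere. The equivalence between a maximum principle at infinity and the existence of an exhaustion function is the Ahlfors–Khas'minskii duality of Mari and Pessoa [16]; its link with forward completeness of Finsler metrics appears in [2]. Invariance theorems are used for stratified problems in [15], and time reparametrization for unbounded controls in [12, 17]. Tangential mollification comes from [4], and the term "dominated" from weak KAM theory.

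## 2. Preliminaries

### 2.1 Main assumptions

A *trajectory* is a locally absolutely continuous curve in $\mathbb R^N$.

Let $M$ be a Lipschitz submanifold of dimension $k\in\{0,\dots,N\}$. This means that near each of its points, after a rotation, $M$ is a graph $\gamma(z)=(z,g(z))$, with $g$ Lipschitz on an open subset of $\mathbb R^k$. We write $T_xM$ for the Clarke tangent cone. At $x=\gamma(z_0)$, a vector $\xi$ with first $k$ coordinates $\zeta$ belongs to $T_xM$ exactly when
$$\frac{\gamma(z+h\zeta)-\gamma(z)}h\to\xi\qquad\text{as }z\to z_0,\ h\to0.\tag{2.1}$$

We call $M$ *admissible* if every trajectory satisfies $\dot X(t)\in T_{X(t)}M$ for a.e. $t$ with $X(t)\in M$. Embedded $C^1$ submanifolds are admissible. So are graphs of functions obeying the chain rule for the Clarke subdifferential along trajectories, for instance convex functions [8, Corollary 2 and Proposition 2].

We fix a finite or countable partition of $\mathbb R^N$ into admissible submanifolds, called *strata*. The main example is $\{\Omega_1,\Omega_2,\mathcal H\}$. Our assumptions on $H:\mathbb R^N\times\mathbb R^N\to(-\infty,+\infty]$ are the following.

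- **(A1)** $H(x,\cdot)$ is convex, and the restriction of $H$ to $M\times\mathbb R^N$ is lower semicontinuous (l.s.c.) for each stratum $M$.
- **(A2)** $H$ is upper semicontinuous (u.s.c.) at $(x,p)$ whenever $p$ is interior to $\{H(x,\cdot)<\infty\}$.
- **(A3)** For each $R$ there is $\delta=\delta_R>0$ with $H(x,p)\ge\delta|p|-1/\delta$ for $|x|\le R$.
- **(A4)** $H(x,0)\le0$ for all $x$.

Under the hypotheses of [10], the $H_i$ are real-valued, continuous and coercive [10, Proposition 2.3], so (1.2) satisfies (A1)–(A3). Assumption (A4) says that $l_i\ge0$.

By (A2), $H^*(x,\cdot)$ equals $H(x,\cdot)$ on the interior of its domain and is $+\infty$ elsewhere. Hence
$$H^*(x,\theta p+(1-\theta)q)\le\theta H^*(x,p)+(1-\theta)H(x,q),\qquad0<\theta<1.\tag{2.2}$$

**Remark 2.1.** For $w\in C^1$, the change of unknown $u\mapsto u-w$ replaces $H$ by
$$\tilde H(x,p)=\lambda w(x)+H(x,Dw(x)+p).$$
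It preserves (A1)–(A3) and the notions of solution in Section 2.3. It produces (A4) when $w$ is a classical subsolution. In particular, costs bounded below are covered by taking $w$ constant.

### 2.2 The control problem

We use the relaxed problem, with Lagrangian
$$L(x,\xi)=\sup_p\{-\xi\cdot p-H(x,p)\}.$$
For $\phi\in C^1$ and any trajectory,
$$-\tfrac d{dt}\phi(X)\le L(X,\dot X)+H(X,D\phi(X))\quad\text{a.e.}\tag{2.3}$$
The function $L$ is Borel, since on each stratum the supremum over $|p|\le n$ is u.s.c. By (A4), $L\ge0$. By (A3), $L(x,\xi)\le1/\delta_R$ for $|x|\le R$ and $|\xi|\le\delta_R$.

**Lemma 2.2.** *Suppose $H$ is l.s.c. on $E\times\mathbb R^N$, convex in $p$, and satisfies (A4) on $E$. If $x\in E$ and $\xi$ is interior to $\{L(x,\cdot)<\infty\}$, then $L|_{E\times\mathbb R^N}$ is u.s.c. at $(x,\xi)$.*

*Proof.* Otherwise there are $(x_n,\xi_n)\to(x,\xi)$ with $x_n\in E$, and vectors $p_n$, such that
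$$-\xi_n\cdot p_n-H(x_n,p_n)>c>L(x,\xi)\ge0.$$
Lower semicontinuity excludes a bounded subsequence of $(p_n)$. So we may assume $|p_n|\to\infty$ and $p_n/|p_n|\to e$.

The concave function $p\mapsto-\xi_n\cdot p-H(x_n,p)$ is nonnegative on $[0,p_n]$. In the limit, $-s\,\xi\cdot e-H(x,se)\ge0$ for all $s>0$. Thus $L(x,\xi-\varepsilon e)=\infty$ for every $\varepsilon>0$, a contradiction. ∎

To treat all the value functions together, we call *running cost* a Borel function $\Lambda\ge L$ with two properties.

- **(C1)** $\Lambda(x,\xi)\le1/\delta_R$ for $|x|\le R$ and $|\xi|\le\delta_R$.
- **(C2)** If $x$ lies in the stratum $M$ and $\xi\in T_xM$, then $\limsup_{\theta\uparrow1}\bar\Lambda(x,\theta\xi)\le\Lambda(x,\xi)$. Here $\bar\Lambda$ is the u.s.c. envelope of the restriction of $\Lambda$ to $\{(y,\xi'):y\in M,\ \xi'\in T_yM\}$.

The Lagrangian $L$ is a running cost. Indeed, if $L(x,\xi)<\infty$ and $0<\theta<1$, then $\theta\xi$ is interior to the domain. Lemma 2.2 then gives $\bar L(x,\theta\xi)\le\theta L(x,\xi)+(1-\theta)L(x,0)$.

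We set
$$J_\Lambda(X,t;v)=\int_0^te^{-\lambda s}\Lambda(X,\dot X)\,ds+e^{-\lambda t}v(X(t)),\qquad U_\Lambda(x)=\inf_{X(0)=x}\int_0^\infty e^{-\lambda s}\Lambda(X,\dot X)\,ds,$$
$$S_\Lambda(x,y)=\inf\Big\{\int_0^t\big(1+\Lambda(X,\dot X)\big)\,ds:\ t\ge0,\ X(0)=x,\ X(t)=y\Big\},$$
and $U^-=U_L$. We say that $\Lambda$ is *complete* if $S_\Lambda(x,y)\to\infty$ as $|y|\to\infty$. By (C1) and the triangle inequality, this does not depend on $x$.

### 2.3 Viscosity solutions

Subsolutions are u.s.c., supersolutions are l.s.c., and both are locally bounded. A *supersolution* satisfies $\lambda v+H^*(x,Dv)\ge0$ in the viscosity sense. An *Ishii subsolution* satisfies $\lambda u+H_*(x,Du)\le0$, where $H_*$ is the l.s.c. envelope. By (A3), Ishii subsolutions are locally Lipschitz.

For a stratum $M$, define the tangential Hamiltonian
$$H^M_\Lambda(x,p)=\sup_{\xi\in T_xM}\{-\xi\cdot p-\Lambda(x,\xi)\}.$$
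The inequality $\lambda u+H^M_\Lambda\le0$ on $M$ means that $\lambda u(x)+H^M_\Lambda(x,D\phi(x))\le0$ whenever $\phi\in C^1(\mathbb R^N)$ and $(u-\phi)|_M$ has a local maximum at $x$.

**Definition 2.3.** A *stratified subsolution* is an Ishii subsolution satisfying $\lambda u+H^M_L\le0$ on every stratum $M$. A *stratified solution* is a stratified subsolution which is also a supersolution.

On open strata, $H^M_L=H$. In the setting of [10], $\lambda u+H^{\mathcal H}_L$ is the tangential Hamiltonian of that paper, as recalled at the start of Section 5. The two definitions therefore agree.

## 3. Value functions

In this section (A1)–(A4) hold and $\Lambda$ is a running cost.

### 3.1 Subsolutions and the dynamic programming inequality

A real-valued function $u$ is *dominated by $\Lambda$* if $u(X(0))\le J_\Lambda(X,t;u)$ for all trajectories $X$ and all $t\ge0$. Using constant trajectories, and segments travelled at speed $\delta=\delta_R$, we then get for $|x|,|y|\le R$
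$$\lambda u(x)\le\Lambda(x,0)\le\frac1\delta,\qquad u(x)-u(y)\le\Big(\frac1{\delta^2}+\frac\lambda\delta\max(-u(y),0)\Big)|x-y|.\tag{3.1}$$
So dominated functions with a common lower bound are locally equibounded and equi-Lipschitz. By (2.3), classical subsolutions are dominated by $L$.

**Proposition 3.1.** *A locally Lipschitz function $u$ is dominated by $\Lambda$ if and only if $\lambda u+H^M_\Lambda\le0$ on every stratum $M$.*

*Proof.* Fix $x=\gamma(z_0)\in M$, a vector $\xi\in T_xM$ with $\Lambda(x,\xi)<\infty$, and $\theta<1$ close to $1$. Let $\zeta$ be as in (2.1).

Suppose $u$ is dominated and $\phi$ touches $u|_M$ from above at $x$. The curve $X(t)=\gamma(z_0+t\theta\zeta)$ lies in $M$. Its velocity is tangent a.e., and tends to $\theta\xi$ as $t\to0$ by (2.1). Divide the inequality $0\le J_\Lambda(X,t;\phi)-\phi(x)$ by $t$ and let $t\to0$. This gives
$$\lambda u(x)-\theta\xi\cdot D\phi(x)\le\bar\Lambda(x,\theta\xi).$$
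We conclude by (C2).

Conversely, assume the tangential inequalities and put $\tilde u=u\circ\gamma$. Apply admissibility to the curves $t\mapsto\gamma(z+t\zeta)$. By the theorems of Fubini and Rademacher, for a.e. $z$ both $\gamma$ and $\tilde u$ are differentiable and $D\gamma(z)\zeta\in T_{\gamma(z)}M$. At such a point, a $C^1$ function of the first $k$ coordinates touches $u|_M$ from above. Hence
$$\lambda\tilde u(z)-\theta\zeta\cdot D\tilde u(z)\le\Lambda\big(\gamma(z),\theta D\gamma(z)\zeta\big)\le\bar\Lambda(x,\theta\xi)+o(1)\qquad(z\to z_0).$$

By mollification, this a.e. lower bound on $\zeta\cdot D\tilde u$ also bounds the difference quotients of $\tilde u$ at $z_0$ in the direction $\zeta$. Moreover $\gamma(z_0+h\zeta)=x+h\xi+o(h)$ and $u$ is Lipschitz near $x$. Letting $\theta\uparrow1$, we obtain
$$\liminf_{h\downarrow0}\frac{u(x+h\xi)-u(x)}h\ge\lambda u(x)-\Lambda(x,\xi).$$

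There are countably many strata, so the velocity of any trajectory is a.e. tangent to the stratum containing it. Therefore $\frac d{dt}u(X)\ge\lambda u(X)-\Lambda(X,\dot X)$ a.e. Integration gives domination. ∎

### 3.2 Properties of the value functions

**Proposition 3.2.** *$U_\Lambda$ is nonnegative, locally Lipschitz, dominated by $\Lambda$, and a supersolution of (1.1).*

*Proof.* The function $U_\Lambda$ is finite by (C1), dominated by concatenation of trajectories, and locally Lipschitz by (3.1).

Suppose $\phi$ touches it from below at $x$, with $\lambda\phi(x)+H^*(x,D\phi(x))<0$. Subtract $|\cdot-x|^2$ from $\phi$. Then, for some $r,\varepsilon>0$,
$$U_\Lambda\ge\phi+|\cdot-x|^2,\qquad\lambda\phi+H(\cdot,D\phi)\le-\varepsilon\qquad\text{on }\overline B_r(x).$$
Given a trajectory from $x$, let $t$ be the minimum of $1$ and its exit time from $B_r(x)$. By (2.3), its total cost is at least
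$$J_\Lambda(X,t;U_\Lambda)\ge U_\Lambda(x)+e^{-\lambda}\min(\varepsilon,r^2).$$
Taking the infimum over $X$ gives a contradiction. ∎

**Lemma 3.3.** *Let $v$ be bounded below. Suppose that for all $x$ and $\varepsilon>0$ there are a trajectory $X$ from $x$ and a time $t\ge1$ with $J_\Lambda(X,t;v)\le v(x)+\varepsilon$. Then $v\ge U_\Lambda$.*

*Proof.* Concatenate such trajectories with errors $2^{-n}\varepsilon$. We obtain a trajectory $X$ and times $t_n\ge n$ with $J_\Lambda(X,t_n;v)\le v(x)+\varepsilon$. Let $n\to\infty$. ∎

**Lemma 3.4.** *Let $u$ be dominated by $\Lambda$. Then $u\le U_\Lambda$ in each of the following cases:*

1. *$u$ is bounded above;*
2. *$\Lambda(x,0)\le\Phi(\inf_\xi\Lambda(x,\xi))$ for all $x$, with $\Phi$ as in (O).*

*Proof.* It suffices to show that $\liminf_{t\to\infty}e^{-\lambda t}u(X(t))\le0$ for every trajectory of finite cost. This is clear in case 1.

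In case 2, suppose it fails, and put $g(t)=\Lambda(X(t),\dot X(t))$. By (3.1), there are $c>0$ and $t_0$ such that $\Phi(g(t))\ge ce^{\lambda t}$ for a.e. $t\ge t_0$. For such $t$, we have $g(t)>s$ whenever $ce^{\lambda t}>\Phi(s)$. Consequently
$$\int_{t_0}^\infty e^{-\lambda t}g\,dt=\int_0^\infty\!\!\int_{t_0}^\infty e^{-\lambda t}\mathbf 1_{\{g(t)>s\}}\,dt\,ds\ge\frac1\lambda\int_0^\infty\min\Big(e^{-\lambda t_0},\frac c{\Phi(s)}\Big)ds=\infty,$$
a contradiction. ∎

## 4. Comparison results

### 4.1 Local comparison result

On a bounded open set $G$, we replace (HC) by the following condition:
$$\text{there is }\chi\in C^1(\mathbb R^N)\text{ with }H^*(x,D\chi(x))<\infty\text{ for all }x\in\overline G.\tag{4.1}$$
For real-valued $H$, it holds with $\chi=0$.

We use the weak decrease theorem [11, Chapter 4, Theorem 6.1] in the following form. *Let $F$ be a bounded set-valued map on $\mathbb R^n$ with closed graph and nonempty convex values, and let $\varphi:\mathbb R^n\to(-\infty,+\infty]$ be l.s.c. Assume that $\min_{f\in F(y)}\zeta\cdot f\le0$ for every $y$ and every proximal subgradient $\zeta$ of $\varphi$ at $y$. Then from each $y_0$ with $\varphi(y_0)<\infty$ there is a solution of $\dot y\in F(y)$ with $\varphi(y(s))\le\varphi(y_0)$ for all $s\ge0$.*

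**Proposition 4.1.** *Assume (A1)–(A3) and (4.1). Let $v:\overline G\to\mathbb R$ be l.s.c. and a supersolution in $G$. For $x_0\in G$ and $T,\varepsilon>0$, there are $t\le T+1$ and a trajectory $Y:[0,t]\to\overline G$ from $x_0$ such that*
$$J_L(Y,t;v)\le v(x_0)+\varepsilon,\qquad\text{and}\qquad t\ge T\ \text{ or }\ Y(t)\in\partial G.$$

*Proof.* Apply Remark 2.1 with $w=\chi-C$, for a large constant $C$. This does not change $J_L(Y,t;v)-v(x_0)$. Since $H^*$ is u.s.c., we may therefore assume that, for some $\nu>0$ and all $x$ near $\overline G$,
$$H(x,p)\le-1\ \text{ for }|p|\le\nu,\qquad\text{hence}\qquad L(x,\xi)\ge1+\nu|\xi|.\tag{4.2}$$

**Step 1: parametrization by the cost.** For $x\in\overline G$, let
$$Q(x)=\{(b,c)\in\mathbb R^N\times[0,\infty):\ -b\cdot p-cH(x,p)\le1\text{ whenever }H(x,p)<\infty\}.$$
This set is convex, contains $0$, and lies in $\{c+\nu|b|\le1\}$. It contains $(\xi,1)/L(x,\xi)$ whenever $L(x,\xi)<\infty$.

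The graph of $Q$ is closed. Indeed, by (A2) the defining inequality passes to the limit when $p$ is interior to the domain. For any other $p$ in the domain and $0<\theta<1$, the point $\theta p$ is interior and $H(x,\theta p)\le\theta H(x,p)$, so we can let $\theta\uparrow1$.

We claim that
$$\lambda r+H^*(x,p)\ge0\quad\Longrightarrow\quad\max_{(b,c)\in Q(x)}(\lambda cr-b\cdot p)\ge1.\tag{4.3}$$
Suppose the maximum is at most $\theta\in(0,1)$. Then $\lambda r-\xi\cdot p\le\theta L(x,\xi)$ for all $\xi$. By (4.2),
$$\lambda r-\xi\cdot q-L(x,\xi)\le-(1-\theta)\qquad\text{for }|q-p|\le(1-\theta)\nu.$$
Taking the supremum over $\xi$ and using (A2), we get $\lambda r+H^*(x,p)<0$. This proves (4.3).

**Step 2: a generalized trajectory.** Put $\varphi(x,\tau,z)=e^{-\lambda\tau}v(x)+z$ for $x\in\overline G$, and $\varphi=+\infty$ otherwise. Let $F(x,\tau,z)=Q(x)\times\{e^{-\lambda\tau}\}$ if $x\in G$ and $\tau>-1$. Elsewhere, let $F$ be a closed ball centred at $0$ containing all these sets.

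For $x\in G$, every proximal subgradient of $\varphi$ has the form $(e^{-\lambda\tau}p,-\lambda e^{-\lambda\tau}v(x),1)$, where $p$ is a proximal subgradient of $v$. So (4.3) gives the hypothesis of the weak decrease theorem.

We obtain a curve starting at $(x_0,0,0)$ with $(\dot X,\dot\tau)=(b,c)\in Q(X)$ and
$$\int_0^se^{-\lambda\tau(s')}ds'+e^{-\lambda\tau(s)}v(X(s))\le v(x_0).\tag{4.4}$$
This holds up to and including the first $s^*$ at which $X\in\partial G$ or $\tau=T$. Since $v$ is bounded below, (4.4) shows that $s^*<\infty$.

**Step 3: return to real time.** For small $\kappa>0$, put $t(s)=\tau(s)+\kappa s$ and $Y(t(s))=X(s)$. The map $s\mapsto t(s)$ is bi-Lipschitz. By (A3),
$$(c+\kappa)L\Big(X,\frac b{c+\kappa}\Big)=\sup_p\{-b\cdot p-(c+\kappa)H(X,p)\}\le1+\frac\kappa\delta.$$
Thus $\limsup_{\kappa\to0}J_L(Y,t(s^*);v)$ is at most the left side of (4.4) at $s^*$. ∎

**Theorem 4.2.** *Assume (A1)–(A3) and (4.1), and let $v$ be as in Proposition 4.1. Let $u$ be a stratified subsolution, or a continuous function dominated by $L$. Then*
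$$\max_{\overline G}(u-v)^+\le\max_{\partial G}(u-v)^+.$$

*Proof.* After the change of unknown leading to (4.2), assumption (A4) holds near $\overline G$. Lemma 2.2 and Proposition 3.1 are local, so in both cases $u$ is dominated along trajectories in $\overline G$. Proposition 4.1 then gives
$$(u-v)(x_0)\le\varepsilon+e^{-\lambda t}(u-v)(Y(t)).$$
Let $T\to\infty$ and $\varepsilon\to0$. ∎

Applied on large balls to the subsolutions supplied by (LOC1), this theorem recovers [10, Corollary 4.5] without (LOC2).

### 4.2 Global comparison results

**Theorem 4.3.** *Under (A1)–(A4), the following are equivalent.*

- *(a) Every stratified subsolution bounded above lies below every supersolution bounded below.*
- *(b) Every stratified solution bounded below is nonnegative.*
- *(c) Condition (K) holds.*
- *(d) Condition (4.1) holds on every ball, and $L$ is complete.*

*When they hold, $U^-$ is a stratified solution and is the smallest supersolution bounded below. When they fail, there is a continuum of stratified solutions bounded below.*

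*Proof.* **(a)⇒(b).** The function $0$ is a stratified subsolution.

**(c)⇒(d).** Take $\chi=-\psi$. By (2.3), $\frac d{dt}\psi(X)\le C(1+L(X,\dot X))$. Hence $\psi(y)-\psi(x)\le CS_L(x,y)$.

**(d)⇒(a).** Let $v\ge-m$ be a supersolution, with $m\ge0$, and fix $x_0$. Apply Proposition 4.1 on a ball $G$, with $T=1$ and $\varepsilon\le1$. The resulting trajectory satisfies
$$S_L(x_0,Y(t))\le2+e^{2\lambda}(v(x_0)+1+m).$$
If $G$ is large, this excludes $Y(t)\in\partial G$, so $t\ge1$. Lemma 3.3 gives $v\ge U^-$. By Proposition 3.1 and Lemma 3.4, every stratified subsolution bounded above lies below $U^-$. This proves (a).

By Propositions 3.1 and 3.2, $U^-$ is a supersolution satisfying the tangential inequalities. It remains to check that it is an Ishii subsolution. Suppose $\phi$ touches it from above at $x$, with $\lambda\phi(x)+H_*(x,D\phi(x))>0$. For small $r$, the function $\phi+|\cdot-x|^2-r^2$ is a supersolution in $B_r(x)$. It lies above $U^-$ on the boundary and strictly below it at $x$, contradicting Theorem 4.2.

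**(b)⇒(c).** For $m\ge0$, let $\mathcal P_m$ be the set of $\phi\in C^1(\mathbb R^N)$ such that:

- (P1) $\lambda\phi+H(x,D\phi)\le0$ everywhere;
- (P2) $H^*(x,D\phi(x))<\infty$ wherever $\phi(x)>-m$;
- (P3) the set $\{\phi>-m\}$ is bounded.

It contains the constant $-m$. Put $v_m=\sup\mathcal P_m$. As a supremum of classical subsolutions, $v_m$ is dominated by $L$, and it is finite and locally Lipschitz by (3.1). For the same reason it is an Ishii subsolution. By Proposition 3.1, it is a stratified subsolution.

**Step 1: a smooth maximum.** For $\varepsilon>0$, let $\rho(t)=|t|$ if $|t|\ge\varepsilon$, and $\rho(t)=(t^2+\varepsilon^2)/(2\varepsilon)$ otherwise. Define
$$\Sigma(a,b)=\tfrac12\big(a+b+\rho(a-b)\big)-2\varepsilon.$$
Then $\Sigma\ge\max(a,b)-2\varepsilon$, with equality if $|a-b|\ge\varepsilon$. The partial derivatives of $\Sigma$ are nonnegative and sum to $1$. Moreover $\Sigma<a$ where $\partial_a\Sigma>0$, and likewise for $b$.

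By convexity, $\Sigma(\phi_1,\phi_2)$ therefore inherits (P1) and (P2) pointwise from $\phi_1$ and $\phi_2$. It also inherits (P3). A finite covering argument now shows that $v_m$ is, on each compact set, a uniform limit of elements of $\mathcal P_m$.

**Step 2: $v_m$ is a supersolution.** Suppose $\phi$ touches $v_m$ from below at $x$, with $\lambda\phi(x)+H^*(x,D\phi(x))<0$. For small $r$, the function $\phi_2=\phi-|\cdot-x|^2+r^2/2$ satisfies the same strict inequality on $\overline B_r(x)$.

Take $\varepsilon=r^2/6$, and $\phi_1\in\mathcal P_m$ with $\phi_1>v_m-\varepsilon$ on this ball. Then $\phi_1>\phi_2+\varepsilon$ near $\partial B_r(x)$. So the function equal to $\Sigma(\phi_1,\phi_2)$ in the ball and to $\phi_1-2\varepsilon$ outside belongs to $\mathcal P_m$. Its value at $x$ is at least $v_m(x)+\varepsilon$, which is impossible.

**Step 3: construction of $\psi$.** By (b), $v_m\ge0$ for every $m$. Let $\beta(t)=e^{-t}$ for $t\ge0$ and $\beta(t)=1+\log(1-t)$ for $t\le0$. Then $\beta\in C^1$, $\beta>0$, $-1\le\beta'<0$ and $|t\beta'(t)|\le1$.

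Choose $m_k>1$ with $\beta(-m_k)\ge k2^k$. By Step 1, there is $\phi_k\in\mathcal P_{m_k}$ with $\phi_k\ge-1$ on $B_k(0)$. Define
$$\psi=\sum_{k\ge1}2^{-k}\beta(\phi_k).$$
On $B_j(0)$, the functions $\beta(\phi_k)$ and $D\phi_k$ with $k\ge j$ are uniformly bounded, by (P1) and (A3). Thus $\psi\in C^1$. By (P3), $\psi\ge k$ outside a bounded set, for every $k$.

At a given point, $-D\psi=\sum\theta_kD\phi_k$, where $\theta_k=2^{-k}|\beta'(\phi_k)|>0$ and $\sum\theta_k\le1$. Convexity, lower semicontinuity and (A4) give
$$H(x,-D\psi)\le\sum_k\theta_k\lambda|\phi_k|\le\lambda.$$
Fix $k>|x|$ and write $-D\psi=\theta_kD\phi_k+(1-\theta_k)q$. The same argument shows that $H(x,q)<\infty$, while $H^*(x,D\phi_k)<\infty$ by (P2). By (2.2), $H^*(x,-D\psi)$ is finite, so it equals $H(x,-D\psi)$. This proves (K).

Finally, suppose (K) fails. By Step 3, $v_m(x_0)<0$ for some $m$ and $x_0$, whereas $v_0\ge0$. The definition of $\mathcal P_m$ gives $v_m-h\le v_{m+h}\le v_m$ for $h\ge0$. Hence $m\mapsto v_m(x_0)$ is continuous and nonconstant, and the $v_m$ include a continuum of distinct stratified solutions. ∎

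In particular, the validity of (a) does not depend on $\lambda$.

**Theorem 4.4.** *Assume (A1)–(A4) and (O). If (K) holds, every stratified subsolution lies below every supersolution bounded below. Moreover, (1.1) has exactly one stratified solution bounded below if and only if (K) holds, and this solution is $U^-$.*

*Proof.* We have $L(x,0)=-\inf_pH(x,p)$ and $\inf_\xi L(x,\xi)=-H(x,0)$. So case 2 of Lemma 3.4 applies, and every stratified subsolution lies below $U^-$. The rest follows from Theorem 4.3. ∎

## 5. A continuous family of solutions

Throughout this section, $H$ is given by (1.2), and we assume:

> **(T)** Each $H_i:\overline\Omega_i\times\mathbb R^N\to\mathbb R$ is continuous, convex in $p$, and satisfies (A3) and (A4).

Let $L_i$ be the Lagrangian of $H_i$. It is l.s.c., and for every $k$ it satisfies $L_i(x,\xi)\ge k|\xi|-C_k$ locally in $x$.

Let $\eta\in[0,\infty]$ and $x\in\mathcal H$. An *$\eta$-mixture* is a triple $(\mu,\xi^1,\xi^2)$ with $\mu\in[0,1]$ and $L_i(x,\xi^i)<\infty$, such that
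$$\xi^1_N\le\eta,\qquad\xi^2_N\ge-\eta,\qquad\mu\xi_N^1+(1-\mu)\xi_N^2=0.$$
Its velocity is $\mu\xi^1+(1-\mu)\xi^2$ and its cost is $\mu L_1(x,\xi^1)+(1-\mu)L_2(x,\xi^2)$.

For $x\in\mathcal H$ and $\xi_N=0$, let $L^\eta(x,\xi)$ be the infimum of the costs of $\eta$-mixtures with velocity $\xi$. Elsewhere put $L^\eta=L$. The conjugate of the maximum of two finite convex functions is the convex hull of their conjugates [18, Theorem 16.5]. Hence $L^\eta\ge L^\infty=L$.

We write $U^\eta=U_{L^\eta}$ and $H_T^\eta=H^{\mathcal H}_{L^\eta}$. Thus $U^\infty=U^-$, and we set $U^+=U^0$.

### 5.1 The tangential Hamiltonians and their subsolutions

**Lemma 5.1.** *$L^\eta$ is a running cost, and $H_T^\eta$ is continuous.*

*Proof.* On tangential vectors, the sets $\{L^\eta<c\}$ are continuous images of $\sigma$-compact sets, so $L^\eta$ is Borel. Taking $\xi^1=\xi^2=\xi$ gives (C1). For (C2), start from a mixture with velocity $\xi$. For tangential $\xi'$ near $\theta\xi$, use the vectors $\theta\xi^i+\xi'-\theta\xi$ and apply Lemma 2.2 to each $L_i$. Property (C2) also shows that $H_T^\eta$ is l.s.c.

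For upper semicontinuity, let $(x_n,p_n)\to(x,p)$ and take mixtures which are nearly optimal for $H^\eta_T(x_n,p_n)$. Their costs are bounded, by superlinearity. Pass to a subsequence along which $\mu_n$ converges.

If the weight of $\xi_n^i$ has a positive limit, then $\xi_n^i$ is bounded, and we take a limit point. If the weight tends to $0$, so does its product with $\xi_n^i$, and we take $\xi^i=0$. Since the $L_i$ are nonnegative and l.s.c., we obtain an $\eta$-mixture at $x$ with the limit velocity and with cost at most the lower limit of the costs. ∎

An *$\eta$-subsolution* is an Ishii subsolution satisfying $\lambda u+H_T^\eta\le0$ on $\mathcal H$. The next lemma adapts arguments from [4, 7].

**Lemma 5.2.** *The $\eta$-subsolutions are exactly the locally Lipschitz functions dominated by $L^\eta$. Every Ishii subsolution is a $0$-subsolution.*

*Proof.* By Proposition 3.1, the first assertion reduces to the Ishii inequality on $\mathcal H$ for a dominated function $u$. Suppose it fails at $x$, for a test function with gradient $p$. Then there are $\xi^1,\xi^2$ with
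$$\lambda u(x)-\xi^i\cdot p>L_i(x,\xi^i).$$
We may take $\xi^i$ interior to the domain of $L_i(x,\cdot)$, with $\xi^i_N\ne0$. If $\xi_N^1>0$, domination along $x+t\xi^1$ and Lemma 2.2 give a contradiction. The case $\xi_N^2<0$ is symmetric. Otherwise $\xi^1,\xi^2$ form a $0$-mixture for a suitable $\mu$, contradicting the tangential inequality.

For the second assertion, let $u$ be an Ishii subsolution. Suppose $(u-\phi)|_{\mathcal H}$ has a strict local maximum at $x$ and $\lambda u(x)+H_T^0(x,q)>0$, where $q$ is the tangential gradient of $\phi$ at $x$. Choose a $0$-mixture witnessing this inequality.

We may assume that $0<\mu<1$ and $\xi_N^1<0<\xi_N^2$. Indeed, if $\mu\in\{0,1\}$, replace the unused vector by $0$ and move $\mu$ slightly. Then replace $\xi^1$ and $\xi^2$ by $(1-\varepsilon)\xi^1-\varepsilon\delta(1-\mu)e_N$ and $(1-\varepsilon)\xi^2+\varepsilon\delta\mu e_N$, with $\varepsilon$ small.

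Put
$$a_i(s)=\lambda u(x)-\xi^i\cdot(q+se_N)-L_i(x,\xi^i).$$
The affine function $a_1$ is increasing, $a_2$ is decreasing, and $\mu a_1+(1-\mu)a_2$ is a positive constant. So $a_1(s_0)=a_2(s_0)>0$ for some $s_0$. It follows that $\lambda u(x)+H_i(x,q+se_N)>0$ for $s\ge s_0$ if $i=1$, and for $s\le s_0$ if $i=2$.

The function $u(y)-\phi(y',0)-s_0y_N-ny_N^2$ has local maxima $y_n\to x$. The test gradients at $y_n$ are bounded, since $u$ is Lipschitz near $x$. Their normal component is at least $s_0$ on $\overline\Omega_1$ and at most $s_0$ on $\overline\Omega_2$. Passing to the limit in the Ishii inequalities gives a contradiction. ∎

### 5.2 Comparison for every $\eta$

Let $PC^1$ be the space of continuous functions $\phi$ whose restrictions $\phi_i$ to $\overline\Omega_i$ are $C^1$. Put $F^\eta[\phi]=H_i(x,D\phi_i)$ in $\Omega_i$, and
$$F^\eta[\phi]=\max\{H_1(x,D\phi_1),\,H_2(x,D\phi_2),\,H_T^\eta(x,D\phi_1)\}\quad\text{on }\mathcal H.$$
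An *$\eta$-supersolution* satisfies $\lambda v+F^\eta[\phi]\ge0$ at local minima of $v-\phi$, for all $\phi\in PC^1$. This is the relaxed junction condition of [13] with flux limiter $H_T^\eta$. Since $F^\eta[\phi]$ is u.s.c., the notion is stable under locally uniform limits. An *$\eta$-solution* is both an $\eta$-subsolution and an $\eta$-supersolution.

**Theorem 5.3.** *Assume (T) and let $\eta\in[0,\infty]$.*

1. *$U^\eta$ is an $\eta$-solution and an Ishii solution.*
2. *Comparison holds between $\eta$-subsolutions bounded above and $\eta$-supersolutions bounded below if and only if $L^\eta$ is complete.*
3. *If both $H_i$ satisfy (O) with the same $\Phi$, then $U^\eta$ is the largest $\eta$-subsolution. If in addition $L^\eta$ is complete, it is the only $\eta$-solution bounded below.*

*Proof.* For $\phi\in PC^1$, every trajectory satisfies
$$-\tfrac d{dt}\phi(X)\le L^\eta(X,\dot X)+F^\eta[\phi](X)\quad\text{a.e.}$$
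With this in place of (2.3), the proof of Proposition 3.2 shows that $U^\eta$ is an $\eta$-supersolution. Assertion 1 now follows from Proposition 3.2 and Lemma 5.2.

**Step 1: local comparison.** Let $u$ be an $\eta$-subsolution, $G$ a ball and $\varepsilon>0$. Mollify $u$ in the tangential variables $x'$ to obtain $\bar u$. By convexity and continuity of the Hamiltonians, $\bar u$ satisfies the inequalities for $H_1$, $H_2$ and $H_T^\eta$ a.e. on their strata near $\overline G$, up to a small error. Both $\bar u$ and $D_{x'}\bar u$ are continuous.

Next, mollify $\bar u$ in $x_N$ with a one-sided kernel, so that only values in $\Omega_i$ are used on $\overline\Omega_i$. This gives $u_i\in C^1(\overline\Omega_i)$. It satisfies the inequality for $H_i$ on $\overline G\cap\overline\Omega_i$, up to a small error. Its trace tends to that of $\bar u$ in $C^1_{\rm loc}$ as the kernel shrinks.

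The functions $\phi_i(x)=u_i(x)-u_i(x',0)+\bar u(x',0)$ therefore define, for small kernels, an element $\phi\in PC^1$ with
$$|\phi-u|\le\varepsilon,\qquad\lambda\phi+F^\eta[\phi]\le\varepsilon\qquad\text{on }\overline G.$$
Let $v$ be an $\eta$-supersolution with $v\ge u$ on $\partial G$. Considering a minimum point of $v-\phi$, we get $v-\phi\ge-\varepsilon\max(1,1/\lambda)$ on $\overline G$. Hence $v\ge u$ in $G$.

**Step 2: completeness is sufficient.** Let $v\ge-m$ be an $\eta$-supersolution, with $m\ge0$. Define
$$W(x)=\inf\{J_{L^\eta}(X,t;v):\ X(0)=x,\ \text{and }t\ge1\text{ or }X(t)\notin G\}.$$
Then $W\ge-m$, and $W$ is dominated by $L^\eta$ by concatenation. Taking $t=0$ shows that $W\le v$ on $\partial G$. By (3.1), Lemma 5.2 and Step 1, $W\le v$ in $G$.

Fix $x$. A competitor with $t<1$ and value at most $v(x)+1$ satisfies
$$S_{L^\eta}(x,X(t))\le1+e^\lambda(v(x)+1+m).$$
For large $G$, completeness excludes such competitors. Lemma 3.3 then gives $v\ge U^\eta$, and Lemma 3.4 gives comparison.

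Under the assumption of assertion 3, we have on $\mathcal H$
$$L^\eta(x,0)\le\min_iL_i(x,0)\le\Phi\big(\min_i\inf_\xi L_i(x,\xi)\big)\le\Phi\big(\inf_\xi L^\eta(x,\xi)\big).$$
So case 2 of Lemma 3.4 applies, and assertion 3 follows.

**Step 3: completeness is necessary.** Suppose $S_{L^\eta}(0,y_n)<C$ with $|y_n|\to\infty$. Choose $m>Ce^{\lambda C}$ and put
$$W_R(x)=\inf\{J_{L^\eta}(X,t;-m):\ X(0)=x,\ |X(t)|\ge R\}.$$
These functions are dominated by $L^\eta$, bounded below by $-m$, and nondecreasing in $R$. By (3.1), they converge locally uniformly to some $W_\infty$.

The proof of Proposition 3.2 shows that $W_R$ is an $\eta$-supersolution in $B_R(0)$. Hence $W_\infty$ is one in $\mathbb R^N$. But $W_\infty(0)\le C-me^{-\lambda C}<0$, while $0$ is an $\eta$-subsolution. So comparison fails. ∎

The value functions of [10] use only Lipschitz trajectories with locally bounded controls, so they lie above ours. They are $\eta$-subsolutions by [10, Theorems 3.5 and 5.2] and Lemma 5.2. By Lemma 3.4, the two definitions therefore agree when those functions are bounded, or under the Osgood assumption of assertion 3. The statements below use our definition.

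### 5.3 Asymptotics with respect to $\eta$

The idea is to follow the same path more slowly, using the extra time to reduce the normal components of the mixture.

**Lemma 5.4.** *Fix $x$ and $\delta,C_0>0$. Suppose that, for each $i$ with $x\in\overline\Omega_i$,*
$$L_i(x,\zeta)\le C_0\big(1+L_i(x,\xi)\big)\qquad\text{for all }|\zeta|\le\delta\text{ and all }\xi.\tag{5.1}$$
*Let $0\le\eta<\eta'<\infty$ and $\sigma=(\eta'-\eta)/\delta$. Then every $\xi$ tangent to the stratum of $x$ satisfies*
$$(1+\sigma)L^\eta\Big(x,\frac\xi{1+\sigma}\Big)\le L^{\eta'}(x,\xi)+\sigma C_0\big(1+L^{\eta'}(x,\xi)\big).$$

*Proof.* Off $\mathcal H$, use convexity between $\xi$ and $0$.

On $\mathcal H$, take an $\eta'$-mixture with velocity $\xi$, replacing any vector of weight zero by $0$. If it is a $0$-mixture, put $\zeta^1=\zeta^2=0$. Otherwise $0<\xi_N^1\le\eta'$ and $-\eta'\le\xi_N^2<0$, and we put $\zeta^i=-(\delta/\eta')\xi_N^ie_N$. In both cases, $|\zeta^i|\le\delta$ and $\mu\zeta^1+(1-\mu)\zeta^2=0$.

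The vectors $(\xi^i+\sigma\zeta^i)/(1+\sigma)$ form an $\eta$-mixture with velocity $\xi/(1+\sigma)$. Indeed, in the second case the normal components are multiplied by $\eta/(\eta'(1+\sigma))$. Convexity and (5.1) give the required bound on the cost. ∎

**Theorem 5.5.** *Assume (T). All limits below are locally uniform.*

1. *If $L^{\eta_1}$ is complete for some $\eta_1>\eta_0\ge0$, then $U^\eta\to U^{\eta_0}$ as $\eta\downarrow\eta_0$. In particular, (K) implies $U^\eta\to U^+$ as $\eta\to0$.*
2. *If both $H_i$ satisfy (O) with the same $\Phi$, then $U^\eta\to U^{\eta_0}$ as $\eta\uparrow\eta_0$, for every $\eta_0\in(0,\infty]$.*
3. *If (5.1) holds at all points with the same $\delta$ and $C_0$, then for $0\le\eta<\eta'<\infty$,*
$$0\le U^\eta-U^{\eta'}\le\frac{C_0}\delta(\eta'-\eta)\Big(U^{\eta'}+\frac1\lambda\Big).$$

*Proof.* The $U^\eta$ are nonincreasing in $\eta$, and locally equibounded and equi-Lipschitz by (3.1). So the one-sided limits exist and are locally uniform.

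For assertion 3, take a trajectory $X$ and put $Y(t)=X(t/(1+\sigma))$. Since $e^{-\lambda(1+\sigma)s}\le e^{-\lambda s}$, Lemma 5.4 gives
$$\int_0^{(1+\sigma)T}e^{-\lambda t}L^\eta(Y,\dot Y)\,dt\le(1+\sigma C_0)\int_0^Te^{-\lambda s}L^{\eta'}(X,\dot X)\,ds+\frac{\sigma C_0}\lambda.\tag{5.2}$$
Let $T\to\infty$ and take the infimum over $X$.

For assertion 1, let $w=\lim_{\eta\downarrow\eta_0}U^\eta$, so that $0\le w\le U^{\eta_0}$. Fix $x$ and $\varepsilon\in(0,1)$. For $\eta_0<\eta<\eta_1$, choose $X_\eta$ from $x$ with
$$J_{L^\eta}(X_\eta,1;U^\eta)\le w(x)+\varepsilon.$$
Since $L^\eta\ge L^{\eta_1}$, completeness confines all the curves $X_\eta([0,1])$ to one ball $\overline B_R(0)$. On this ball, (5.1) holds with $\delta=\delta_R$ and $C_0=1/\delta_R$.

Let $Y_\eta$ be the slowed trajectory, with $\sigma=(\eta-\eta_0)/\delta$. By (5.2) and $w\ge0$,
$$J_{L^{\eta_0}}(Y_\eta,1+\sigma;w)\le w(x)+\varepsilon+\sigma C_0\Big(w(x)+1+\frac1\lambda\Big)+\max_{\overline B_R(0)}(w-U^\eta).$$
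The last two terms tend to $0$ as $\eta\downarrow\eta_0$. Lemma 3.3 gives $w\ge U^{\eta_0}$. Under (K), $L^\infty=L$ is complete by Theorem 4.3, so this applies to every $\eta_0$.

For assertion 2, the limit $w$ satisfies $w\ge U^{\eta_0}$ and is dominated by $L^\eta$ for every $\eta<\eta_0$. Multiplying the vectors of an $\eta_0$-mixture by $\theta\in(0,1)$ gives an $\eta$-mixture for some $\eta<\eta_0$. Letting $\theta\uparrow1$ and using convexity, we get $\sup_{\eta<\eta_0}H_T^\eta=H_T^{\eta_0}$. So $w$ is an $\eta_0$-subsolution, and $w\le U^{\eta_0}$ by Theorem 5.3. ∎

Under (K) and the assumption of assertion 2, the path $\eta\mapsto U^\eta$ is thus continuous on $[0,\infty]$. By Theorem 4.3, Lemma 5.2 and Theorem 5.3, every Ishii solution bounded below lies between its endpoints.

## 6. Application to a superlinear example, and counterexamples

### 6.1 The superlinear example

Let $H_i(x,p)=d_i(x)^r|p|^r-f_i(x)$, where $r>1$, and $d_i>0$, $f_i\ge0$ are continuous. In [10, Section 6], comparison is obtained for functions of growth $O(|x|^{a-\varepsilon})$. It is assumed there that $d_i\le|x|^\kappa$ is locally Lipschitz, $f_i=O(|x|^{a-\varepsilon})$, $a\ge(a-1+\kappa)r$ and $\lambda\ge a^r$.

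Put $r'=r/(r-1)$, $f=\min_if_i$ and $n=\min_i(1+f_i)^{1/r}/d_i$. The minima at $x$ are over the indices with $x\in\overline\Omega_i$.

**Proposition 6.1.** *Let $\lambda>0$ be arbitrary.*

1. *Comparison holds between all stratified subsolutions and the supersolutions bounded below if and only if the distance from $0$ to $y$ in the metric $n(x)|dx|$ tends to infinity with $|y|$.*
2. *Let $\rho\in C^1$ satisfy $\rho\ge0$, $\rho\to\infty$ at infinity, and $d_i|D\rho|\le1$ on $\overline\Omega_i$. Then comparison holds between all stratified subsolutions and the supersolutions $v\ge-c\rho^{r'}-C$, provided*
$$0<c<c_*:=\big(\lambda/(r')^r\big)^{1/(r-1)}.$$
*It can fail for $c=c_*$.*

*Proof.* Condition (O) holds with $\Phi(s)=1+s$. Moreover, $H(x,p)\le1$ exactly when $|p|\le n(x)$. Hence $1+L(x,\xi)\ge n(x)|\xi|$, and the metric condition makes $L$ complete. Conversely, (K) with a bound $C\ge1$ gives $H(x,-D\psi/C)\le1$. So $|D\psi|\le Cn$, which implies the metric condition. Assertion 1 follows from Theorems 4.3 and 4.4.

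For assertion 2, apply Remark 2.1 with $w=-c\rho^{r'}$. Then
$$-\tilde H(x,0)\ge f+\big(\lambda c-(cr')^r\big)\rho^{r'},\qquad-\inf_p\tilde H(x,p)=f+\lambda c\rho^{r'}.$$
Since $\lambda c>(cr')^r$, the Hamiltonian $\tilde H$ satisfies (A4), and (O) with an affine $\Phi$. It satisfies (K) with $\psi=\varepsilon\rho^{r'}$ for small $\varepsilon$. So Theorem 4.4 applies.

Finally, take $d_i=1$, $f_i=0$ and $\rho=(1+|x|^2)^{1/2}$. Both $0$ and $-c_*|x|^{r'}$ are classical solutions, so comparison fails at $c=c_*$. ∎

Under the assumptions of [10], we have $a\le(1-\kappa)r'$, and $\rho$ may be taken as a multiple of $(1+|x|^2)^{(1-\kappa)/2}$. Assertion 2 therefore contains their growth class.

The proof of assertion 1 also covers $b_i=\alpha\in\mathbb R^N$ and $l_i=f_i+k_i(x)|\alpha|$, with $k_i>0$ continuous and $n=\min_ik_i$. Here (HC) fails, and $H_i=+\infty$ for $|p|>k_i(x)$.

### 6.2 The interface can destroy comparison

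Write $x=(y,z)\in\mathbb R^2$. Let $c_1=(0,1)$, $c_2=(0,-1)$, and
$$\beta_1=|x-c_1|^2(1-z,\,y),\qquad\beta_2=|x-c_2|^2(1+z,\,-y),\qquad H_i(x,p)=\tfrac14|p|^2-\beta_i\cdot p.$$
Then $L_i=|\xi-\beta_i|^2$. The function $\psi_i=(1+|x-c_i|^2)^{1/2}$ satisfies $\beta_i\cdot D\psi_i=0$. So each $H_i$ satisfies (K) on the whole plane.

On $\mathcal H$, however, $\frac12(\beta_1+\beta_2)=(1+y^2,0)$. The curve $(\tan t,0)$ thus reaches infinity in finite time at zero cost, and (K) fails for the glued Hamiltonian. By Theorem 4.2, the elements of $\mathcal P_m$ lie below the solution $0$. Hence the $v_m$ give a continuum of *bounded* stratified solutions.

For every finite $\eta$, comparison in the sense of Theorem 5.3 does hold. Indeed, $\psi_1$ and $\psi_2$ glue to a function $\psi\in PC^1$, with $\partial_z\psi_2=-\partial_z\psi_1=1/\psi$ on $\mathcal H$. We have $\xi\cdot D\psi_i\le L_i(x,\xi)+\frac14$. Averaging over an $\eta$-mixture gives
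$$\tfrac d{dt}\psi(X)\le L^\eta(X,\dot X)+\tfrac14+\eta.$$
So $L^\eta$ is complete.

### 6.3 The convergence of $U^\eta$ to $U^+$ can fail

Keep $x=(y,z)$ and let $\lambda=1$. Put $a(y)=1+y^2$ and $V=2a|z|+(aa'z)^2$. For $\alpha\in\mathbb R^2$, let
$$b_i=(a\alpha_1,\alpha_2),\qquad l_i=\alpha_1^2+(1\mp a\alpha_2)^2+V,$$
with the upper sign for $i=1$. These data are smooth on each side and uniformly controllable, and they satisfy (HC). As in [10, Section 6.2], we pass to the convexified problem. Since $L_i(x,0)=1+V=1+\inf_\xi L_i(x,\xi)$, both sides satisfy (O).

The function $u=1+2a|z|$ satisfies
$$u-b_i\cdot Du-l_i=-(\alpha_1+aa'|z|)^2-a^2\alpha_2^2\le0\qquad\text{in }\Omega_i.$$
On $\mathcal H$ we have $u=1$, and every $0$-mixture costs at least $1$. Thus $u$ is dominated by $L^0$, and Theorem 5.3 gives $U^+\ge u$. Standing still costs $1$, so $U^+=1$ on $\mathcal H$.

Now let $\eta>0$. Start at $(2,0)$ and move along $\mathcal H$ with $\alpha=(1,0)$, at running cost $2$. Since $\dot y=1+y^2$, a point with $1/a\le\eta$ is reached before time $\arctan\frac12$. There the controls $(0,\pm1/a)$ with equal weights form an $\eta$-mixture of zero velocity and zero cost. Therefore
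$$U^\eta(2,0)\le2\arctan\tfrac12<1=U^+(2,0)\qquad\text{for every }\eta>0.$$
These trajectories are Lipschitz and have bounded controls, so the gap also occurs with the definitions of [10].

With $a\equiv1$ instead, (5.1) holds uniformly. On $\mathcal H$ we then have $U^+=1$ and $U^\eta\le(1-\eta)^2$ for $\eta\le1$. The linear rate in Theorem 5.5 is thus optimal.

### 6.4 The Osgood condition is sharp

Let $\Phi>0$ be nondecreasing with $\int_0^\infty ds/\Phi<\infty$. Then $\Phi(s)/s\to\infty$, so there is $s_0>0$ with $\Phi(s)\ge2s$ for $s\ge s_0$. Put
$$g_0(x)=\inf\{s\ge s_0:\Phi(s)\ge2e^x\},\qquad g(x)=1+\int_x^{x+1}g_0.$$
The function $g$ is continuous and satisfies $e^x+g\le\Phi(g)$. If $g_0(x)>s\ge s_0$, then $e^{-x}<2/\Phi(s)$. Fubini's theorem gives
$$\int_0^\infty e^{-x}g_0\,dx\le s_0+\int_{s_0}^\infty\frac{2\,ds}{\Phi(s)}<\infty,$$
and hence $\int_0^\infty e^{-x}g\,dx<\infty$.

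Take $N=1$, $\lambda=1$ and $H(x,p)=|p-e^x|-e^x-g(x)$. Then (A1)–(A4) hold, (K) holds with $\psi=(1+x^2)^{1/2}$, and the inequality in (O) holds with this $\Phi$. Since $L(x,1)=g(x)$,
$$U^-(x)\le e^x\int_x^\infty e^{-s}g(s)\,ds=o(e^x)\qquad(x\to+\infty).$$
On the other hand, Theorem 4.3 provides a solution $U_0\ge0$ of $u+|u'|=g$. Then $e^x+U_0$ is a second nonnegative solution of (1.1). So Theorem 4.4 fails for every such $\Phi$.
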